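# On the Size of Linear Programs for Piecewise Linear Models in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex piecewise linear function with $n$ pieces, or a polytope with $n$ vertices, can be written in a linear program with $n$ inequalities. This paper shows that when the dimension $d$ is fixed but large, auxiliary variables cannot save much in the worst case. For all sufficiently large $n$ we give explicit examples that require $n^{1-Cd^{-1/6}}$ inequalities, where $C$ is an absolute constant. They include tangent plane models of the quadratic $\frac12\|x\|^2$ with suitably placed interpolation points. The result disproves the conjecture of Kwan, Sauermann and Zhao that polytopes of fixed dimension have extension complexity $O(\sqrt n)$. A separate estimate shows that the conjecture already fails in dimension 35, where $n^{11/21-o(1)}$ inequalities can be necessary.

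## 1 Introduction

Many algorithms for nonlinear programming replace a convex function by a piecewise linear model, so that a step can be computed by linear programming. The method of Byrd, Nocedal, Waltz and Wu [4] does this for a diagonal quadratic. After a scaling of the variables, their model has the form

$$\Gamma_T(x)=\max_{t\in T}\left\{t^Tx-\tfrac12\|t\|^2\right\},\qquad x\in\mathbb R^d, \tag{1.1}$$

where the set $T$ of interpolation points is a product grid. The model is then separable. They describe two ways of entering each univariate term in a linear program, one with additional constraints and one with additional variables. If the grid has $n$ points, equally many along each axis, then $O(dn^{1/d})$ inequalities suffice.

For a general set of $n$ interpolation points, the obvious formulation has $n$ inequalities. We ask whether a large saving is peculiar to structured models, or whether a better formulation exists for every convex piecewise linear function of a fixed number of variables.

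The relevant measure is the *extension complexity* $\operatorname{xc}(P)$ of a polyhedron $P$. It is the least number of inequalities in a linear system whose solution set projects onto $P$; equations and auxiliary variables are not counted. For a function $\Gamma$, we let $\operatorname{xc}(\Gamma)$ be the extension complexity of its epigraph.

There has been good evidence that large savings are always possible. A regular $n$-gon needs only $O(\log n)$ inequalities [1, 7], and Shitov [14] proved the bound $O(n^{2/3})$ for all $n$-gons. Black, Hertrich, Kober and Loho [2] reach $O(\sqrt n)$ for all $n$-gons when a difference of two linear programs is allowed. Kwan, Sauermann and Zhao [10] obtained $O(\sqrt n)$ for inscribed polygons and for random polytopes in every fixed dimension. They conjectured, with some caution, that this bound holds for all polytopes with $n$ vertices in fixed dimension. To our knowledge, the best previous lower bound in fixed dimension is $\Omega(\sqrt n)$, which is proved by counting parameters [7, 11]. The bound $n^{1-o(1)}$ is proved in [10] for a dimension $n^{o(1)}$ that grows with $n$.

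We show that the conjecture is false. The 35-dimensional polytope

$$\operatorname{conv}\left\{(p,pp^T):p\in\{1,\dots,m\}^7\right\}$$

has $n=m^7$ vertices and extension complexity at least $n^{11/21-o(1)}$. Moreover, no exponent below 1 is valid in all dimensions. For each fixed $d\ge21$ and all sufficiently large $n$, some polytope with $n$ vertices and dimension at most $d$ requires $n^{1-Cd^{-1/6}}$ inequalities. The same bound holds for an exact formulation of the model (1.1), with a set $T$ whose approximation error has the same order as that of a uniform grid. The absolute constant $C$ is large, so this second bound is informative only for large $d$.

The proofs concern a set of hyperplanes with well separated normals. We show that a point lying near many of the hyperplanes usually lies much nearer to a proportionate number of them. Two ideas are involved. The first is to bound the fluctuation of this count by the number of nearby hyperplanes, rather than by their total number. The second is that, at almost all points, a polynomial is nearly constant along a subspace of small codimension, and most nearby hyperplanes must cross that subspace.

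Several of the tools come from earlier work. We use the factorization theorem of Yannakakis [16] and a form of the hyperplane separation bound, which Rothvoß [13] attributes to Fiorini. Smoothing by projections is classical; see Peres and Schlag [12]. Related harmonic analysis was used for communication lower bounds by Klartag and Regev [9] and, for inner products in fixed dimension, by Hatami, Hosseini and Lovett [8]. Lemma 5.1 is an elementary analogue of the quantitative stratification of Cheeger and Naber [5]. Our polytopes are inscribed in the semidefinite cone, whose polyhedral approximations are studied in [3, 6] when the order of the matrices grows.

Section 2 reduces the problem to an integral inequality, and Section 3 gives the second moment estimate used to prove it. Sections 4 and 5 establish the inequality in forms suited to moderate and to high dimension. The results on polytopes and piecewise linear models are derived in Section 6, and Section 7 discusses their scope.

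*Notation.* The norm $\|\cdot\|$ is Euclidean, and is the Frobenius norm for matrices. We write $B(h,R)$ for a closed ball in $\mathbb R^k$ and $B=B(0,1)$. The volume of a set $U$ is $|U|$, the mean over $U$ is $\operatorname{avg}_U$, and $a^+=\max\{a,0\}$. The relation $a\lesssim b$ means $a\le C'b$, where $C'$ depends only on the dimension and on fixed exponents. It never depends on the separation $\sigma$ or the sets $Z$ and $A$ introduced below. The same applies to the threshold implicit in the phrase "for small $\sigma$".

## 2 Outline of the Argument

We begin with the direction of Yannakakis' theorem [16] that yields lower bounds.

**Lemma 2.1** *Let $P$ be a nonempty polyhedron with $\operatorname{xc}(P)\le r$. There are nonnegative numbers $a_i(x)$, $b_i(l)$ such that*
$$l(x)=\sum_{i=0}^r a_i(x)b_i(l)$$
*for every $x\in P$ and every affine function $l$ that is nonnegative on $P$.*

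**Proof.** Choose a lift of each $x$ in the extended system. Let $a_0(x)=1$, and let $a_i(x)$ be the slack of the $i$-th inequality at this lift. By the affine form of Farkas' lemma, $l$ agrees on the solutions of the system with a nonnegative combination of the constant 1 and the slacks. $\square$

All our examples are built from a set of directions with the following property.

**Placement Conditions**

The integer $k\ge6$ is fixed, and $Z$ is a set of $n\ge1$ unit vectors in $\mathbb R^k$. Each $z\in Z$ is at distance at least $\sigma\in(0,1)$ from the line spanned by any other element of $Z$.

We assume these conditions through Section 5. The balls of radius $\sigma/2$ around the points of $Z$ have disjoint interiors, so a comparison of volumes gives three estimates.

P1) $n\lesssim\sigma^{-(k-1)}$.

P2) For $\vartheta\ge\sigma$, the number of points of $Z$ within distance $\vartheta$ of a line through the origin is $\lesssim(\vartheta/\sigma)^{k-1}$.

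P3) The number of points of $Z$ within distance $\sigma$ of a subspace of dimension $i$ is $\lesssim\sigma^{-i}$.

In each application, Lemma 2.1 will produce an identity

$$(z^Th)^2+\varepsilon=\sum_{i=1}^r a_i(z)b_i(h),\qquad z\in Z,\ h\in B, \tag{2.1}$$

with $a_i,b_i\ge0$ and $\varepsilon\ge0$. Our task is to bound $r$ from below.

Fix a smooth, even, nonnegative function $\varphi$ with integral 1 that is supported in $[-1,1]$ and positive on $[-\frac12,\frac12]$. Set $\varphi_\rho(t)=\varphi(t/\rho)/\rho$. For $A\subseteq Z$, define

$$N(h,\rho)=\#\{z\in A:|z^Th|\le\rho\},\qquad f_\rho(h)=\sum_{z\in A}\varphi_\rho(z^Th).$$

We write $f_\rho^A$ when the subset must be displayed. The function $f_\rho$ is the density, at resolution $\rho$, of the hyperplanes with normals in $A$. It satisfies

$$N(h,\rho/2)\lesssim\rho f_\rho(h)\lesssim N(h,\rho). \tag{2.2}$$

The next result shows that it is enough to compare these densities at two resolutions.

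**Lemma 2.2** *There is a constant $c_0\in(0,1)$, depending only on $k$, with the following property. Let $0<\eta\le\delta\le\frac12$ and $K,\Lambda\ge1$ satisfy $K\eta^2\le c_0\delta^2$. Suppose that*

$$\int_B\left(f_\delta^A-Kf_\eta^A\right)^+dh\le\Lambda\qquad\text{for every }A\subseteq Z. \tag{2.3}$$

*Then every factorization (2.1) with $\varepsilon\le\eta^2$ satisfies*
$$r\gtrsim\frac{n}{\Lambda\log(n/\delta)}.$$

**Proof.** We may assume that $r\le n$. Discard the terms with $a_i\equiv0$ and scale the others so that $\max_z a_i(z)=1$. Then $b_i(h)\le2$ by (2.1). Choose an integer $\bar s\lesssim\log(n/\delta)$ with $n2^{-\bar s}\le c_0\delta^2$. For $0\le s\le\bar s$ let

$$A_{is}=\{z\in Z:2^{-s-1}<a_i(z)\le2^{-s}\},$$

and define

$$S(z,h)=\sum_{i,s}2^{-s}b_i(h)\mathbf 1_{A_{is}}(z).$$

Each term of (2.1) is either rounded up by a factor of at most 2, or is omitted and has size at most $2^{-\bar s}$. Hence, with $t=z^Th$,

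$$t^2-c_0\delta^2\le S(z,h)\le2(t^2+\eta^2). \tag{2.4}$$

If $f_\delta^{A_{is}}(h)>0$, then some $z\in A_{is}$ has $|z^Th|\le\delta$, and (2.4) gives $2^{-s}b_i(h)\le4\delta^2$. It follows that

$$\sum_{z\in Z}S(z,h)\,(\varphi_\delta-K\varphi_\eta)(z^Th)\le4\delta^2\sum_{i,s}\left(f_\delta^{A_{is}}(h)-Kf_\eta^{A_{is}}(h)\right)^+. \tag{2.5}$$

By (2.4), the term with index $z$ on the left is at least

$$(t^2-c_0\delta^2)\varphi_\delta(t)-4K\eta^2\varphi_\eta(t). \tag{2.6}$$

For $|t|\le\frac12$, the area of the section $\{h\in B:z^Th=t\}$ lies between two positive constants. The integral of (2.6) over $B$ is therefore at least $(c_1-5c_2c_0)\delta^2$, where $c_1,c_2>0$ depend only on $k$. Choose $c_0\le c_1/(10c_2)$. Substituting (2.6) in (2.5) and integrating, we obtain

$$\tfrac12c_1n\delta^2\le4\delta^2r(\bar s+1)\Lambda.\qquad\square$$

## 3 Cancellation on Small Balls

We say that $w:\mathbb R\to\mathbb R$ has *$D$ vanishing moments* if $\int w(t)t^i\,dt=0$ for $0\le i<D$. For such $w$, the functions $w(z^Th)$ associated with different directions are nearly orthogonal on a sufficiently large ball.

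**Lemma 3.1** *Let $w$ be continuous and supported in $[-\rho,\rho]$, with $|w|\lesssim1$ and $D$ vanishing moments. Let $H(h)=\sum_{z\in A}w(z^Th)$. Then, for all $h_0\in\mathbb R^k$, $R\ge\rho$ and $\vartheta\ge\sigma$,*

$$\operatorname*{avg}_{B(h_0,R)}H^2\lesssim N(h_0,3R)\left[\frac\rho R\left(\frac\vartheta\sigma\right)^{k-1}+\sigma^{-k}\left(\frac{\rho}{\vartheta R}\right)^D\right]. \tag{3.1}$$

*The implied constant may depend on $D$.*

**Proof.** Choose a smooth function $0\le\chi\le1$ that equals 1 on $B(h_0,R)$, is supported in $B(h_0,2R)$, and has derivatives of order $D$ of size $\lesssim R^{-D}$. Then $\int\chi H^2$ is the sum, over $z,z'\in A$, of

$$I(z,z')=\int\chi(h)\,w(z^Th)\,w(z'^Th)\,dh.$$

Only the $N(h_0,3R)$ vectors $z$ with $|z^Th_0|\le3R$ can contribute. Fix one of them.

By P2, there are $\lesssim(\vartheta/\sigma)^{k-1}$ vectors $z'$ within distance $\vartheta$ of the line through $z$. For each of these, $|I(z,z')|\lesssim\rho R^{k-1}$.

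For any other $z'$, there is a unit vector $u$ with $z'^Tu=0$ and $z^Tu\ge\vartheta$. Because of the vanishing moments, $w$ has a $D$-fold antiderivative $w_D$ that is supported in $[-\rho,\rho]$ and satisfies $|w_D|\lesssim\rho^D$. The factor $w(z'^Th)$ is constant along $u$. Integrating by parts $D$ times in this direction gives

$$|I(z,z')|=(z^Tu)^{-D}\left|\int(\partial_u^D\chi)(h)\,w_D(z^Th)\,w(z'^Th)\,dh\right|\lesssim R^k\left(\frac{\rho}{\vartheta R}\right)^D.$$

By P1 there are $\lesssim\sigma^{-k}$ such vectors. Summing and dividing by the volume of $B(h_0,R)$ yields (3.1). $\square$

To produce functions with vanishing moments, we fix a smooth $\psi$ supported in $[-1,1]$ with

$$\int\psi(t)\,dt=1,\qquad\int\psi(t)t^i\,dt=0\quad\text{for }1\le i<D.$$

One may take $\varphi$ times a suitable polynomial. Set $\psi_\rho(t)=\psi(t/\rho)/\rho$. Convolution with $\psi_\rho$ preserves all moments of order less than $D$.

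## 4 Analysis in Moderate Dimension

Lemma 3.1 bounds a fluctuation of the density by the square root of a density at a coarser resolution. In this section we take a weighted maximum over all resolutions, which allows that square root to be absorbed.

**Lemma 4.1** *Fix $\zeta\in(0,1)$. Let $\eta\le\delta$ be powers of two that are both within fixed constant factors of $\sigma^{(k-1)/3}$. Then, for small $\sigma$ and every $A\subseteq Z$,*

$$\int_B(f_\delta-4f_\eta)^+dh\lesssim\frac{\sigma^{-\zeta k}\log^4(1/\sigma)}{\sigma\delta}. \tag{4.1}$$

**Proof.** Choose $D$ with $\zeta D\ge k+2$. Let $\mathcal D$ be the set of powers of two in $[\eta,1]$, and let $J\lesssim\log(1/\sigma)$ be its cardinality. Define

$$g(\rho)=\frac\rho\delta+\sigma\left(\frac\rho\delta\right)^2,\qquad W(h)=\max_{\rho\in\mathcal D,\ \rho\ge\delta}\frac{f_\rho(h)}{g(\rho)}.$$

Both $g(\rho)$ and $\rho^2/g(\rho)$ are increasing, and $\rho^2/g(\rho)\le\delta^2/\sigma$. Since $1\le g(\delta)\le2$, we have $f_\delta\le2W$, and by telescoping,

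$$W\le f_\eta+\sum_{a\in\mathcal D,\ a<1}\frac{|f_{2a}-f_a|}{g(a)}. \tag{4.2}$$

The function $v_a=\varphi_{2a}-\varphi_a$ has two vanishing moments, because $\varphi$ is even. Taylor's theorem therefore gives $|v_a*\psi_b|\lesssim a^2/b^3$ for $b\ge a$. For $b\in\mathcal D$, define

$$w_{aa}=v_a-v_a*\psi_a,\qquad w_{ab}=v_a*(\psi_{b/2}-\psi_b)\quad\text{if }b>a.$$

Each $w_{ab}$ is supported in $[-3b,3b]$, has $D$ vanishing moments, and satisfies $|w_{ab}|\lesssim a^2/b^3$. Lemma 3.1 thus applies to

$$H_{ab}(h)=\frac{b^3}{a^2}\sum_{z\in A}w_{ab}(z^Th).$$

We have $v_a=\sum_{b\ge a}w_{ab}+v_a*\psi_1$, and $n\delta^2\lesssim1/\delta$ by P1. Substituting in (4.2) and using the properties of $\rho^2/g(\rho)$, we obtain

$$W\le f_\eta+\sum_{a\le b}\frac{|H_{ab}|}{b\,g(b)}+\frac{C'J}{\sigma\delta}. \tag{4.3}$$

The sum has at most $J^2$ terms. We estimate each according to the size of $R=b\sigma^{-1-\zeta}$.

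Suppose first that $R>1/16$. Apply Lemma 3.1 on $B(0,3)$ with $\vartheta=16b\sigma^{-\zeta}$, which exceeds $\sigma$. The second term in the brackets of (3.1) is $\lesssim\sigma^2\lesssim b$, and so is dominated by the first. Using P1, we find

$$\int_BH_{ab}^2\lesssim\sigma^{-2(k-1)-\zeta k}\,b^k.$$

By the Cauchy–Schwarz inequality and the assumption $k\ge6$,

$$\int_B\frac{|H_{ab}|}{b\,g(b)}\lesssim\sigma^{-(k-1)-\zeta k/2}\,b^{k/2-3}\,\frac{\delta^2}{\sigma}\lesssim\frac{\sigma^{-\zeta k}}{\sigma\delta}. \tag{4.4}$$

Suppose next that $R\le1/16$. Let $R'$ be the power of two in $[8R,16R)$. For small $\sigma$ we have $\delta\le R'\le1$. Lemma 3.1 with $\vartheta=\sigma$ gives, for every $h_0$,

$$\operatorname*{avg}_{B(h_0,R)}H_{ab}^2\lesssim\frac bR\,N(h_0,3R).$$

For all $h\in B(h_0,R)$, it follows from (2.2) that $N(h_0,3R)\le N(h,4R)\lesssim Rf_{R'}(h)$. Define

$$\Theta_{ab}=\frac{H_{ab}^2}{b\,f_{R'}},$$

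with the value 0 where $f_{R'}=0$; at such points $H_{ab}=0$ as well. The mean of $\Theta_{ab}$ on every ball of radius $R$ is $\lesssim1$, and hence

$$\int_B\Theta_{ab}\lesssim1. \tag{4.5}$$

Put $x=b/\delta$, so that $x\gtrsim1$. Then $g(R')\lesssim\sigma^{-1-2\zeta}x^2$ and $b\,g(b)^2\ge\delta x^3$. Since $f_{R'}\le g(R')W$, we deduce

$$\frac{|H_{ab}|}{b\,g(b)}\le\left(W\Theta_{ab}\frac{g(R')}{b\,g(b)^2}\right)^{1/2}\le\frac{W}{2J^2}+C'J^2\,\frac{\sigma^{-2\zeta}}{\sigma\delta}\,\Theta_{ab}. \tag{4.6}$$

When (4.6) is substituted in (4.3), the terms containing $W$ add up to at most $W/2$. Thus $W\le2f_\eta+E$ for a nonnegative function $E$ which, by (4.4) and (4.5), satisfies $\int_BE\lesssim J^4\sigma^{-\zeta k}/(\sigma\delta)$. The bound (4.1) follows from $f_\delta\le2W$. $\square$

**Theorem 4.2** *Suppose that the Placement Conditions hold and that $\beta>(k+2)/3$. For small $\sigma$, every factorization (2.1) with $\varepsilon\le\sigma^{2\beta}$ satisfies $r\ge n\sigma^\beta$.*

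**Proof.** Choose $\zeta\in(0,1)$ with $(k+2)/3+\zeta k<\beta$. Let $\delta$ be a power of two within a factor 2 of $\sigma^{(k-1)/3}$, and let $\eta$ be the largest power of two with $4\eta^2\le c_0\delta^2$. Then $\varepsilon\le\eta^2$ for small $\sigma$. Lemmas 4.1 and 2.2, with $K=4$, give

$$r\gtrsim\frac{n\,\sigma^{(k+2)/3+\zeta k}}{\log^5(1/\sigma)}.$$

The constant and the logarithm are absorbed by the strict inequality between the exponents. $\square$

## 5 Analysis in High Dimension

The number $n$ can be of order $\sigma^{-(k-1)}$, so Theorem 4.2 gives exponents approaching $2/3$. To approach 1 we need a value of $\beta$ that is $o(k)$.

The difficulty is that the smooth part of the density might vanish along a narrow valley. We show that, outside a very small set, such a valley would have to be long in most directions. The nearby hyperplanes would then cross it, and the density in it could not be small.

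For a polynomial $Q$ on $\mathbb R^k$ of degree less than $k$, define

$$\|Q\|_{h,s}=\Big(\sum_{|\alpha|<k}\big|s^{|\alpha|}\partial^\alpha Q(h)\big|^2\Big)^{1/2}.$$

By scaling and the equivalence of norms on a finite dimensional space,

$$\max_{B(h,2s)}\big(|Q|+s\|\nabla Q\|\big)\lesssim\|Q\|_{h,s}\lesssim\operatorname*{avg}_{B(h,s/2)}|Q|. \tag{5.1}$$

**Lemma 5.1** *Let $Q$ be a polynomial of degree less than $k$, let $1\le j\le k$, and let $\ell,\lambda,\kappa,M>0$. Call $h$ flat if there is a subspace $V$ of codimension less than $j$ such that*

$$\|\partial_vQ\|_{h,\ell}\le\kappa M\|v\|/\ell\qquad\text{for all }v\in V. \tag{5.2}$$

*In any ball of radius $\lambda$, the points that satisfy $\|Q\|_{h,\ell}\le M$ and are not flat form a set of volume $\lesssim\lambda^k\,(\ell/(\kappa\lambda))^j$.*

**Proof.** Let $\Phi(h)=(\ell^{|\alpha|}\partial^\alpha Q(h))_{|\alpha|<k}$. Then $\|Q\|_{h,\ell}=\|\Phi(h)\|$ and $\|\partial_vQ\|_{h,\ell}=\|\Phi'(h)v\|$. If $h$ is not flat, $\Phi'(h)$ has $j$ singular values larger than $\kappa M/\ell$. The sum of the squares of its $j\times j$ minors is the $j$-th elementary symmetric function of the squared singular values. Hence one of these minors has absolute value $\gtrsim(\kappa M/\ell)^j$.

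The number of minors depends only on $k$, so it suffices to consider one of them. Fix the $k-j$ variables that do not correspond to its columns. Its rows then define a polynomial map $\Phi_0:\mathbb R^j\to\mathbb R^j$ of degree less than $k$. By Bézout's theorem, each value of $\Phi_0$ has at most $k^j$ preimages with nonsingular Jacobian. The area formula gives

$$\int_{\{\|\Phi_0\|\le M\}}|\det\Phi_0'|\le k^j(2M)^j.$$

The points of this slice at which $\|\Phi\|\le M$ and the minor is large therefore have $j$-dimensional volume $\lesssim(\ell/\kappa)^j$. Integration over the remaining variables contributes a factor $\lesssim\lambda^{k-j}$. $\square$

For the rest of the section we use the parameters

$$q=\lceil k^{1/3}\rceil,\qquad j=q^2,\qquad Y=3q+7,\qquad X=q^2+Y,$$

$$\delta_0=\sigma^X,\qquad\eta=\delta_0^2,\qquad K=\frac1{\sigma\delta_0},\qquad\nu=\sigma^{5j+1},\qquad D=k.$$

Since $k\ge6$, we have $j\le k\le qj$.

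**Lemma 5.2** *For small $\sigma$ and every $A\subseteq Z$,*

$$\int_B(f_{\delta_0}-Kf_\eta)^+dh\lesssim\sigma^{-(18q^2+22q+37)}\log(1/\sigma). \tag{5.3}$$

**Proof.** Let $\Omega$ be the subset of $B$ on which $f_{\delta_0}>Kf_\eta$. By (2.2), the integral in (5.3) is $\lesssim\delta_0^{-1}\int_\Omega N(h,\delta_0)\,dh$, and

$$f_\eta(h)\lesssim\sigma N(h,\delta_0)\qquad\text{for }h\in\Omega. \tag{5.4}$$

*Step 1: choice of a scale.* For $h\in\Omega$, let $\delta(h)$ be the smallest maximizer of $N(h,\delta)/\delta^q$ over $\delta\in\{1,\sigma,\dots,\sigma^X\}$. Thus

$$N(h,\sigma^i)\le\left(\sigma^i/\delta(h)\right)^qN(h,\delta(h)),\qquad0\le i\le X. \tag{5.5}$$

If $\delta(h)>\sigma^Y$, then (5.5) and P1 give $N(h,\delta_0)\le n\sigma^{q^3}\lesssim1$. These points make an acceptable contribution to (5.3).

The remaining points lie in $\lesssim\log(1/\sigma)$ sets of the form

$$\Omega'=\{h\in\Omega:\delta(h)=\delta,\ \ L\le N(h,\delta)<2L\},$$

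where $\delta\le\sigma^Y$ and $L\in[1,n]$ is a power of two. On such a set, $N(h,\delta_0)<2L$. We will prove that

$$L\,|\Omega'|\lesssim\eta^{-2}\nu^{-2}\sigma^{-qY}. \tag{5.6}$$

This implies (5.3), because $5X+10j+2+qY=18q^2+22q+37$.

The bound (5.6) is immediate if $L<\sigma^{-j}$, so we assume $L\ge\sigma^{-j}$. Define

$$\ell=\sigma^{-2}\delta,\qquad\lambda=\sigma^{-3q-3}\delta,\qquad\rho=\lambda/\sigma,\qquad R=\rho/\sigma^2,\qquad\tau=L/\ell.$$

Note that $R=\sigma^{1-Y}\delta\le\sigma$. In particular $\ell\le1$ and $\tau\ge L$.

*Step 2: the oscillating part.* Write $f_\eta=G+H$, where

$$G(h)=\sum_{z\in A}(\varphi_\eta*\psi_\rho)(z^Th).$$

The function $w=\eta(\varphi_\eta-\varphi_\eta*\psi_\rho)$ satisfies $|w|\lesssim1$, is supported in $[-2\rho,2\rho]$, and has $k$ vanishing moments. For $h_0\in\Omega'$, apply Lemma 3.1 on $B(h_0,2R)$ with $\vartheta=\sigma$. The expression in brackets is $\lesssim1$, and $6R\le\sigma^{-Y}\delta$ for small $\sigma$. By (5.5),

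$$\operatorname*{avg}_{B(h_0,2R)}H^2\lesssim\eta^{-2}N(h_0,6R)\lesssim\eta^{-2}\sigma^{-qY}L.$$

Cover $\Omega'$ by $\lesssim R^{-k}$ balls of radius $R$ with centers in $\Omega'$, and let $U$ be the union of the concentric balls of radius $2R$. Then $\int_UH^2\lesssim\eta^{-2}\sigma^{-qY}L$. For $h\in\Omega'$, put

$$H^*(h)=\sup_{0<s\le R}\ \operatorname*{avg}_{B(h,s)}|H|.$$

All these balls lie in $U$, so $H^*$ is at most the Hardy–Littlewood maximal function of $H\mathbf 1_U$. The maximal operator is bounded on $L^2(\mathbb R^k)$ [15, Chapter I]. By Chebyshev's inequality and $\tau\ge L$,

$$\left|\{h\in\Omega':H^*(h)>\nu\tau\}\right|\lesssim\frac{\eta^{-2}\sigma^{-qY}L}{\nu^2\tau^2}\le\frac{\eta^{-2}\nu^{-2}\sigma^{-qY}}{L}.$$

This set satisfies the bound (5.6). It remains to consider

$$\Omega''=\{h\in\Omega':H^*(h)\le\nu\tau\}.$$

*Step 3: the smooth part.* Cover $B$ by $\lesssim\lambda^{-k}$ balls of radius $\lambda$, and fix one of them, $B_0$. The derivatives of $G$ of order $k$ are $\lesssim n\rho^{-1-k}$. By Taylor's theorem there is a polynomial $Q$ of degree less than $k$ such that

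$$|G-Q|\lesssim n\sigma^k/\rho\lesssim\sigma/\rho\le\sigma\tau \tag{5.7}$$

on the concentric ball of radius $2\lambda$. That ball contains $B(h,2\ell)$ for every $h\in B_0$.

Let $h\in\Omega''\cap B_0$. If $s\ge2\eta$, only the vectors with $|z^Th|\le s$ contribute to $f_\eta$ on $B(h,s/2)$, and each contributes $\lesssim1/s$ to its mean. Hence this mean is $\lesssim N(h,s)/s$. We use this for $s=\delta$ and $s=\ell$, together with (5.5), (5.7) and $H^*(h)\le\nu\tau$. It follows from (5.1) that

$$\|Q\|_{h,\delta}\lesssim\sigma^{-2}\tau,\qquad\|Q\|_{h,\ell}\le M:=C'\sigma^{-2q}\tau. \tag{5.8}$$

Apply Lemma 5.1 with this $M$ and $\kappa=\sigma^{2q+1}$. Since $\ell/(\kappa\lambda)=\sigma^q$, the points of $\Omega''\cap B_0$ that are not flat have volume $\lesssim\lambda^k\sigma^{qj}\le\lambda^k\sigma^k$. Summing over the balls $B_0$ gives a volume $\lesssim\sigma^k\lesssim1/L$, which again satisfies (5.6).

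*Step 4: there are no flat points.* Suppose that $h\in\Omega''\cap B_0$ is flat, and let $V$ be the subspace in (5.2). Consider the set

$$\Pi=\left\{h+v+u:\ v\in V,\ \|v\|\le\ell,\ \ u\in V^\perp,\ \|u\|\le\sigma^3\delta\right\}.$$

We estimate the mean of $f_\eta$ on $\Pi$ in two ways.

For $u$ and $v$ as above, (5.1), (5.2) and (5.8) give

$$|Q(h+u+v)-Q(h+u)|\lesssim\kappa M\lesssim\sigma\tau,$$

$$|Q(h+u)-Q(h)|\lesssim\sigma^3\|Q\|_{h,\delta}\lesssim\sigma\tau.$$

Since $\sigma^3\delta=\sigma^5\ell$, the set $\Pi$ occupies a fraction $\gtrsim\sigma^{5j}$ of $B(h,2\ell)$. Therefore

$$\operatorname*{avg}_\Pi|H|\lesssim\sigma^{-5j}H^*(h)\le\sigma\tau.$$

By continuity, $|H(h)|\le H^*(h)\le\sigma\tau$. By (5.4), $f_\eta(h)\lesssim\sigma L\le\sigma\tau$. These two bounds and (5.7) show that $|Q(h)|\lesssim\sigma\tau$. Combining the estimates, we obtain

$$\operatorname*{avg}_\Pi f_\eta\lesssim\sigma\tau. \tag{5.9}$$

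On the other hand, at least $L$ vectors $z\in A$ satisfy $|z^Th|\le\delta$. Let $z_V$ denote the projection of $z$ onto $V$. By P3, the number of vectors with $\|z_V\|<\sigma$ is $\lesssim\sigma^{-(j-1)}\le\sigma L$. For small $\sigma$, at least $L/2$ vectors $z\in A$ thus satisfy both $|z^Th|\le\delta$ and $\|z_V\|\ge\sigma$.

Fix such a $z$ and fix $u$. The function $t\mapsto\varphi_\eta(z^T(h+u)+t)$ has integral 1 and is supported in $[-3\delta,3\delta]$. When $v$ is uniform in the ball of radius $\ell$ in $V$, the variable $t=z^Tv$ has density $\gtrsim1/\ell$ on the interval $|t|\le\|z_V\|\ell/2$. This interval contains $[-3\delta,3\delta]$ for small $\sigma$, because $\|z_V\|\ell\ge\delta/\sigma$. Hence each such $z$ contributes $\gtrsim1/\ell$ to the mean of $f_\eta$ on $\Pi$. All other contributions are nonnegative, so

$$\operatorname*{avg}_\Pi f_\eta\gtrsim L/\ell=\tau.$$

This contradicts (5.9) for small $\sigma$, and (5.6) is proved. $\square$

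**Theorem 5.3** *Suppose that the Placement Conditions hold and that $\beta>18q^2+22q+37$, where $q=\lceil k^{1/3}\rceil$. For small $\sigma$, every factorization (2.1) with $\varepsilon\le\sigma^{2\beta}$ satisfies $r\ge n\sigma^\beta$.*

**Proof.** We have $\varepsilon\le\sigma^{4X}=\eta^2$, and $K\eta^2=\delta_0^3/\sigma\le c_0\delta_0^2$ for small $\sigma$. Lemma 5.2 and Lemma 2.2, applied with $\delta=\delta_0$, give

$$r\gtrsim\frac{n\,\sigma^{18q^2+22q+37}}{\log^2(1/\sigma)}.$$

The result follows as in Theorem 4.2. $\square$

## 6 Polytopes and Piecewise Linear Models

For $k\ge6$ and $q=\lceil k^{1/3}\rceil$, define

$$\gamma_k=\frac1{k-1}\min\left\{\frac{k+2}3,\ 18q^2+22q+37\right\}.$$

Then $\gamma_k\le8/15$, $\gamma_8=10/21$, and $\gamma_k=O(k^{-1/3})$.

We now give explicit sets that satisfy the Placement Conditions. Given $n$, let $m=\lceil n^{1/(k-1)}\rceil$. Let $Z_n$ consist of any $n$ of the vectors

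$$z_p=\frac{(p,m)}{\|(p,m)\|},\qquad p\in\{1,\dots,m\}^{k-1}.$$

If $p\ne p'$, the matrix with columns $(p,m)$ and $(p',m)$ has a $2\times2$ minor of absolute value at least $m$. The product of the norms of its columns is at most $km^2$. The sine of the angle between them is therefore at least $1/(km)$, and the Placement Conditions hold with

$$\sigma=\frac1{km}\gtrsim n^{-1/(k-1)}.$$

Given $\gamma\in(\gamma_k,1)$, choose $\beta$ strictly between $(k-1)\gamma_k$ and $(k-1)\gamma$. For large $n$ we have $2n^{-2\gamma}\le\sigma^{2\beta}$ and $n\sigma^\beta\ge4n^{1-\gamma}$. Theorems 4.2 and 5.3 then show that every factorization (2.1) with $Z=Z_n$ satisfies

$$r\ge4n^{1-\gamma}\qquad\text{whenever }\varepsilon\le2n^{-2\gamma}. \tag{6.1}$$

The main results of the paper follow from this estimate.

**Theorem 6.1** *Fix $k\ge6$ and $\gamma\in(\gamma_k,1)$, and let $d=k(k+1)/2-1$. The following statements hold for all sufficiently large $n$.*

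*a) The polytope $\operatorname{conv}\{zz^T:z\in Z_n\}$ has $n$ vertices, dimension at most $d$, and extension complexity at least $n^{1-\gamma}$.*

*b) If $n=m^{k-1}$, the polytope $\operatorname{conv}\{(p,pp^T):p\in\{1,\dots,m\}^{k-1}\}$ has $n$ vertices, dimension $d$, and extension complexity at least $n^{1-\gamma}$.*

*c) Let $\Gamma(S)=\max_{z\in Z_n}z^TSz$ for symmetric $k\times k$ matrices $S$. Let $F$ be a function with polyhedral epigraph such that $|F(S)-\Gamma(S)|\le n^{-2\gamma}$ whenever all entries of $S$ lie in $[-1,1]$. Then $\operatorname{xc}(F)\ge n^{1-\gamma}$.*

**Proof.** a) The matrices $zz^T$ are distinct and have norm 1, so all of them are vertices. They have trace 1, which gives the bound on the dimension. For each $h$, the linear function $S\mapsto h^TSh$ is nonnegative on the polytope and equals $(z^Th)^2$ at $zz^T$. Lemma 2.1 gives (2.1) with $\varepsilon=0$ and with one more term than the extension complexity. Now apply (6.1).

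b) The function $\|p-p_0\|^2$ is affine in $(p,pp^T)$, so every listed point is a vertex. No nonzero polynomial of degree at most two vanishes on the grid when $m\ge3$, so the dimension is $d$. The function $((p,m)^Th)^2$ is also affine in $(p,pp^T)$, and is nonnegative at every vertex. Apply Lemma 2.1 and divide by $\|(p,m)\|^2$ to obtain (2.1) with $\varepsilon=0$. Then use (6.1).

c) Put $\varepsilon_0=n^{-2\gamma}$. Restricting the entries of $S$ to $[-1,1]$ adds $k(k+1)$ inequalities to a formulation of the epigraph $\{(S,y):y\ge F(S)\}$. The functions $y-z^TSz+\varepsilon_0$ are nonnegative on the restricted epigraph. Since $\Gamma(-hh^T)\le0$, it contains $(-hh^T,\varepsilon_0)$ for every $h\in B$. Lemma 2.1 gives (2.1) with $\varepsilon=2\varepsilon_0$ and $r=\operatorname{xc}(F)+k(k+1)+1$. The claim follows from (6.1). $\square$

Taking $k=8$ in part b) gives polytopes of dimension 35 with extension complexity at least $n^{11/21-o(1)}$. Since $11/21>1/2$, this disproves the conjecture in [10].

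We return to the model (1.1). With $n$ points on a uniform grid, its error on the cube is of order $n^{-2/d}$. The next result gives a model of the same order of accuracy for which no small formulation exists.

**Theorem 6.2** *Fix $k\ge6$, $\gamma\in(\gamma_k,1)$ and $d\ge k(k+1)/2$. For all sufficiently large $n$, there is a set $T\subset[-1,1]^d$ of $n$ interpolation points such that*

$$0\le\tfrac12\|x\|^2-\Gamma_T(x)\lesssim n^{-2/d}\quad\text{on }[-1,1]^d,\qquad\text{and}\qquad\operatorname{xc}(\Gamma_T)\ge n^{1-\gamma}.$$

**Proof.** Identify the symmetric $k\times k$ matrices isometrically with a subspace of $\mathbb R^d$. Let $s$ be the largest even integer with $s^d\le n/2$. Divide $[-1,1]^d$ into $s^d$ equal cubes, and let $T_0$ be the set of their centers. Define

$$\mu=\frac1{2s},\qquad n_1=n-s^d,\qquad T=T_0\cup\{\mu zz^T:z\in Z_{n_1}\}.$$

Every point of $T_0$ has norm at least $2\mu$, so $T$ has exactly $n$ points. The error bound follows from the identity $\frac12\|x\|^2-\Gamma_T(x)=\frac12\operatorname{dist}(x,T)^2$.

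For $h\in B$, let $x_h=-\frac\mu2hh^T$. If $t\in T_0$, then

$$t^Tx_h-\tfrac12\|t\|^2\le\tfrac12\|t\|(\mu-\|t\|)\le-\mu^2.$$

If $t=\mu zz^T$, then

$$t^Tx_h-\tfrac12\|t\|^2=-\tfrac12\mu^2\left(1+(z^Th)^2\right).$$

Thus $(x_h,-\mu^2/2)$ lies in the epigraph of $\Gamma_T$. Its slack in the inequality associated with $\mu zz^T$ is $\frac12\mu^2(z^Th)^2$. By Lemma 2.1 and (6.1),

$$\operatorname{xc}(\Gamma_T)+1\ge4n_1^{1-\gamma}\ge2n^{1-\gamma}.\qquad\square$$

**Corollary 6.3** *There is an absolute constant $C$ with the following property. For each $d\ge21$ and all $n\ge n_0(d)$, there are a polytope in $\mathbb R^d$ with $n$ vertices, and a model (1.1) with $n$ interpolation points, each of extension complexity at least*

$$n^{1-Cd^{-1/6}}.$$

*Consequently, if $d(n)\to\infty$ at any rate, there are polytopes with $n$ vertices, dimension at most $d(n)$, and extension complexity $n^{1-o(1)}$.*

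**Proof.** Let $k$ be the largest integer with $k(k+1)/2\le d$. Then $k\ge6$ and $k\ge\sqrt d$. Apply Theorems 6.1 and 6.2 with $\gamma=\frac32\gamma_k=O(d^{-1/6})$.

For the last statement, use the largest $d\le d(n)$ for which $n_0(d)\le n$. This value tends to infinity with $n$. The extension complexity of a polytope never exceeds its number of vertices. $\square$

## 7 Final Remarks

The placement of the interpolation points is known to govern the convergence of methods based on piecewise linear models [4]. It also governs the size of the linear program. Two models of the same quadratic, with the same number of pieces and the same order of accuracy, can require $O(dn^{1/d})$ and at least $n^{1-Cd^{-1/6}}$ inequalities, respectively. For general models, no reformulation saves a fixed power of $n$ in all dimensions.

These are worst-case statements. Theorem 6.2 concerns the exact formulation of a prescribed model, and does not restrict an algorithm that is free to choose a different one. The results also do not apply to semidefinite formulations, since $(z^Th)^2$ is the inner product of two positive semidefinite matrices of order $k$.

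We have not determined the smallest dimension in which the bound $O(\sqrt n)$ fails; Theorem 6.1 shows only that it is at most 35. Nor do we claim that the rate $d^{-1/6}$ is optimal. By Lemma 2.2, a sharper estimate of the integral (2.3) would translate directly into a stronger lower bound.
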